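# Polynomial-time blind source separation in non-Gaussian light-tailed noise using simple zeros of the generating function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cumulant-based separation algorithms are consistent in additive noise because the noise is assumed to be Gaussian. We show that this assumption can be dropped without losing consistency or polynomial complexity. The observations are i.i.d. and have light tails in every direction. The noise is independent of the sources, but its joint distribution is unknown and it may be stronger than they are. We require the moment generating function of a source to have a zero that remains simple at the output of its minimum mean square error filter.

Fix bounds on the tails, on the modulus of this zero and on the derivative there. Then, from $n\ge M^C$ samples of $M$ sensors and in $M^Cn^2$ operations, one can compute a list of polynomial size that contains the mixing vector with squared angular error $O(M/n)$. The list can be reduced to one estimate per source if all sources meet the requirement, their directions are separated, and the noise does not imitate a source in a quantitative sense. The main step shows that a least squares polynomial denoiser must be curved along each such source. The exponent $C$ depends on the fixed bounds and is large, so the result is theoretical.

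## 1. Introduction

An array of $M\ge2$ sensors that receives $N$ independent signals is commonly modelled by

$$x=As+e. \tag{1}$$

Here $A=[a_1,\dots,a_N]$ is an unknown real matrix, the sources $s_i$ are independent, and the noise $e$ is independent of them. All signals have zero mean, and $\Sigma=E[xx^T]$ is non-singular. The central task of blind source separation is to estimate the directions of the $a_i$ from $n$ independent copies of $x$.

Cruces, Castedo and Cichocki [3] estimate $A$ by a matrix of higher order cross-cumulants, which they invert iteratively. Their method needs no orthogonal mixing matrix, and its local convergence is unaffected by Gaussian noise of any covariance. Global and polynomial-time guarantees for Gaussian noise came later [1,7,18]; see [5] for the identifiability theory. All these results use the fact that the noise has no cumulants beyond the second order.

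Much less is known for other noise. Identifiability holds for an unknown noise distribution if the noise has independent coordinates [6], or if the signal has suitable dependence across observations [8]. The polynomial-time algorithms of [9,11] tolerate general departures from the model. These departures must be small, however, and the error bounds do not tend to zero as $n$ grows. To our knowledge, no earlier algorithm is both polynomial in the dimension and consistent in strong, spatially dependent noise of unknown non-Gaussian distribution.

We give such an algorithm. It needs light tails and a simple zero of a generating function, as stated in (H1) and (H2) below. Apart from the tail bound, the only condition on the noise concerns one scalar projection of it. Theorem 2 finds a source at the parametric rate, as a member of a list. A list is unavoidable, because the noise may contain further sources. Theorem 3 returns exactly the columns of $A$ when they are separated and condition (H3) excludes this possibility. The squared error per column has order $M/n$, as in the noiseless problem [2]. The guarantees are invariant under invertible transformations of the sensors.

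Several ingredients come from earlier work. Derivatives of the generating function away from the origin were used for separation by Yeredor [19]. Reading the normal of a hyperplane from the gradient of a function that vanishes on it is the principle of [16]. Denoising is known to estimate the gradient of the log-density [17], whose derivatives were applied to separation in [14]. Our random contraction of a tensor follows Ma, Shi and Steurer [11], and the removal of large eigenvalues of its unfoldings follows Schramm and Steurer [13]. The new steps are the curvature bound of Theorem 1 and a dimension-halving scheme that lets us exploit it.

Section 2 explains the idea and proves the curvature bound. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 treats the separation of all the sources, Section 6 gives examples and limitations, and Section 7 concludes. Auxiliary estimates are proved in the appendices.

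We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The imaginary unit is $\mathrm j$, and $\hat E$ denotes a sample mean. The generating function of a random vector $x$ is $\phi_x(u)=E[e^{u^Tx}]$, with $u$ complex and no conjugation. Angles are taken between lines, after multiplication by $\Sigma^{-1/2}$. We count exact arithmetic operations, exponentials and Gaussian draws, and we charge polynomial cost for a spectral decomposition.

## 2. Source separation as the search for a hyperplane of zeros

Single out one source and write

$$x=as+r, \tag{2}$$

where $r$ is any zero-mean vector independent of $s$. To state the hypotheses, replace $x$ by $\Sigma^{-1/2}x$ and rescale $s$ so that $|a|=1$. Then $y=a^Tx$ is the output of the linear minimum mean square error filter for $s$, normalized to unit variance.

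Let $\mathbb F$ be either $\mathrm j\mathbb R$ or $\mathbb C$. Fix $R,\rho>0$ and put $Z=\{\zeta\in\mathbb F:|\zeta|\le R\}$.

**(H1)** For every real unit vector $w$, $E[e^{\lambda|w^Tx|}]\le K$. If $\mathbb F=\mathrm j\mathbb R$, this is required for one $\lambda>0$. If $\mathbb F=\mathbb C$, it is required for every $\lambda>0$, with $K=K(\lambda)$.

**(H2)** There is $z\in Z$ with $E[e^{zs}]=0$ and $|E[ye^{zy}]|\ge\rho$.

Uniform and equiprobable pulse amplitude modulated sources have simple imaginary zeros. By Hadamard's factorization theorem, every non-Gaussian source with sub-Gaussian tails has a complex zero. Since

$$E[ye^{zy}]=E[se^{zs}]\,\phi_r(za), \tag{3}$$

(H2) asks that one zero be simple and not shared by the residual $a^Tr$. A weaker source needs a larger $R$.

From now on, $C$ and $c$ denote positive constants that depend only on $\mathbb F,R,\rho$ and the tail bounds. They may change from line to line. The proofs use (H1), (H2) and $E[xx^T]\preceq2I$, but not exact whiteness.

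By Jensen's inequality, every independent zero-mean summand of $x$ also satisfies (H1). Call $u\in\mathbb C^M$ *admissible* if $|u|$ is bounded by a constant and, when $\mathbb F=\mathrm j\mathbb R$, also $|\mathrm{Re}\,u|\le\lambda/6$. For such $u$ we have $\|e^{u^Tx}\|_6\le C$. Hölder's inequality then shows that $\phi_x$, $\phi_r$ and their gradients are bounded and Lipschitz on admissible vectors, with constants independent of $M$.

Differentiating $\phi_x(u)=\phi_s(a^Tu)\phi_r(u)$ gives, for admissible $u$ with $a^Tu=z$,

$$\phi_x(u)=0,\qquad E[xe^{u^Tx}]=E[se^{zs}]\,\phi_r(u)\;a. \tag{4}$$

The noise changes only the scalar in front of $a$.

This identity is closely related to [3]. For a filter $b$, define

$$\psi_b(\zeta)=E[e^{\zeta b^Tx}],\qquad p_b(\zeta)=E[xe^{\zeta b^Tx}].$$

Up to factorials, the cross-cumulants used in [3] are the Taylor coefficients of $p_b/\psi_b$ at the origin. We use instead the residue at the pole $z/(a^Tb)$. When this is a simple zero of $\psi_b$, the residue is exactly $a/(a^Tb)$.

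The difficulty is to reach the hyperplane $a^Tu=z$. A random unit filter meets it at $|\zeta|$ of order $\sqrt M$, where the terms in (4) can need exponentially many samples. We must first find a filter whose correlation with $a$ is bounded away from zero. The cumulant tensors are of no direct help, since the noise can dominate them.

We use a denoiser instead. Let $g,g'$ be independent standard Gaussian vectors and put $\tilde x=x+\sigma g+\sigma g'$. For an orthogonal projector $P$, let $F^*$ be the least squares predictor of $x$ among polynomials of degree at most $D$ in $P\tilde x$. Call another such polynomial map $F$ *$\eta$-accurate* if

$$\|v^T(F-F^*)(\tilde x)\|_2\le\eta\quad\text{for every unit }v.$$

Put $\tilde F(\cdot)=E[F(\cdot+\sigma g')]$ and define the random tensor

$$H[v;p,q]=\partial_p\partial_q\,(v^T\tilde F)(x+\sigma g). \tag{5}$$

It is symmetric in $p,q$ and depends on them only through $Pp,Pq$.

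**Theorem 1.** *Under (H1) and (H2) there are constants $\epsilon_0,\eta,c_1\in(0,1/2]$, $\sigma\ge2$ and $D$ with the following property. For every $P$, every $\eta$-accurate $F$ and every unit $v$,*

$$E\,\|H[v;\cdot,\cdot]\|_F^2\le 1/2. \tag{6}$$

*If, moreover, $|a-Pa|\le\epsilon_0$ and $|v^Ta|\ge\epsilon_0$, then*

$$E\,H[v;a,a]^2\ge c_1^2. \tag{7}$$

**Proof.** Put $f=v^TF$. Since $v^TF^*$ is an orthogonal projection of $v^Tx$, we have $\|f(\tilde x)\|_2\le\sqrt2+\eta\le2$. Gaussian integration by parts gives

$$\sigma^2H[v;\cdot,\cdot]=E_{g'}[f(\tilde x)(g'g'^T-I)].$$

For symmetric $S$ we have $\|\langle S,g'g'^T-I\rangle\|_2=\sqrt2\|S\|_F$. Hence the left side of (6) is at most $8/\sigma^4\le1/2$.

To prove (7), we bound one correlation from below and from above.

*Lower bound.* Let $w=Pa/|Pa|^2$ and $u=zw$. Then $a^Tu=z$ and $|w-a|\le2\epsilon_0$. By (3), (4) and Lipschitz continuity, we can fix $\epsilon_0$ so small that

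$$|E[(v^Tx)e^{u^Tx}]|\ge\rho\epsilon_0/2.$$

Put $h=\exp(u^T\tilde x-\sigma^2u^Tu)$ and $\bar f(\cdot)=E[f(\cdot+\sigma g+\sigma g')]$. The polynomial $\bar f$ satisfies $\bar f=\bar f\circ P$. Shifting the Gaussian variables gives

$$E[(v^Tx)h]=E[(v^Tx)e^{u^Tx}],\qquad E[f(\tilde x)h]=E[\bar f(x+\theta a)e^{u^Tx}],$$

where $\theta=2\sigma^2z/|Pa|^2$.

The variable $h$ is a multiple of $e^{z\xi}$, with $\xi=w^TP\tilde x$. We use the following classical approximation theorem [10]. For $\mu>0$, polynomials are dense, in the norm $\sup_t|q(t)|e^{-\mu|t|}$, among continuous functions with $q(t)e^{-\mu|t|}\to0$ at infinity. Take $\mu=\lambda/4$ if $\mathbb F=\mathrm j\mathbb R$, and $\mu=R+1$ otherwise. By (H1) and compactness of $Z$, the $L^2$ distance from $h$ to the polynomials of degree $D$ in $\xi$ tends to zero as $D\to\infty$. For fixed $\sigma$, this convergence is uniform over the models considered.

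The error $v^T(x-F^*(\tilde x))$ is orthogonal to those polynomials. Therefore, for any $\sigma$, we can choose $D$ and $\eta$ so that

$$|E[\bar f(x+\theta a)e^{u^Tx}]|\ge\rho\epsilon_0/4. \tag{8}$$

*Upper bound.* Put $\kappa(x)^2=E_g\,H[v;a,a]^2$. For a standard Gaussian $G$ and complex $\mu$, the variable $e^{\mu G-\mu^2/2}$ has $L^2$ norm $e^{|\mu|^2/2}$. Gaussian shifts, integration by parts and the Cauchy–Schwarz inequality thus give, for complex $t$,

$$\|\bar f(x+ta)\|_2\le2e^{|t|^2/4\sigma^2},\qquad \|\partial_a\bar f(x)\|_2\le2/\sigma, \tag{9}$$

$$|\partial_a^2\bar f(x+ta)|\le\kappa(x)\,e^{|t|^2/2\sigma^2}. \tag{10}$$

Let $s'$ be an independent copy of $s$, and put $x'=as'+r$. Then $x'$ has the law of $x$. Define $\Delta$ by

$$\bar f(x+\theta a)=\bar f(x')+(s-s'+\theta)\,\partial_a\bar f(x')+\Delta.$$

Multiply by $e^{u^Tx}=e^{zs}e^{u^Tr}$ and take expectations. Since $s$ is independent of $(s',r)$ and $E[e^{zs}]=0$,

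$$E[\bar f(x+\theta a)e^{u^Tx}]=E[se^{zs}]\,E[\partial_a\bar f(x')e^{u^Tr}]+E[\Delta e^{u^Tx}]. \tag{11}$$

In particular, the affine term containing the large number $\theta$ has disappeared. By (9), the first term on the right has modulus at most $C/\sigma$, where $C$ does not depend on $\sigma$, $D$ or $\eta$. Fix $\sigma$ so that this is at most $\rho\epsilon_0/16$. Then fix $D$ and $\eta$ as required for (8).

By (9) and Hölder's inequality, $\|\Delta\|_{3/2}\le C$. Let $\mathcal B$ be the event $|s|+|s'|\le B$. For a large constant $B$,

$$|E[\Delta e^{u^Tx}1_{\mathcal B^c}]|\le\|\Delta\|_{3/2}\,\|e^{u^Tx}\|_6\,\Pr(\mathcal B^c)^{1/6}\le\rho\epsilon_0/16.$$

On $\mathcal B$, Taylor's formula and (10) give $|\Delta|\le C\kappa(x')$. Comparing (8) with (11), we obtain $\rho\epsilon_0/8\le C\|\kappa(x)\|_2$, which is (7). ∎

## 3. The separation algorithm

The algorithm is given the constants in the hypotheses. Every sample mean or regression below uses data not used at an earlier stage. Steps 1 to 3 use blocks of $M^C$ samples, and Step 4 uses half of the data. A candidate whose computation requires a division by zero is discarded.

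### 3.1. Preconditioning

*Step 1.* Whiten the observations with a sample covariance matrix.

This only fixes a metric. As stressed in [3], whitening does not make the mixing matrix orthogonal in noise, and we never assume that it does.

### 3.2. Finding a correlated filter

Inequality (6) controls $H$ in its first argument only. We obtain control of the other two by removing directions from the input of the denoiser. These directions may carry much of $a$, so they become the output space of the next round.

*Step 2.* Set $J=\lceil64/c_1^2\rceil$ and $\Pi_0=I$. For $l=0,\dots,\lfloor\log_2M\rfloor$, set $P_0=I$ and do the following for $m=0,\dots,J-1$.

1. Fit the denoiser with input projector $P_m$ by empirical least squares. Draw $n_1=M^C$ independent copies $H_t$ of (5).
2. Form the positive semidefinite matrix $\Gamma$ defined by
$$p^T\Gamma p=\frac1{n_1}\sum_t\|H_t[\Pi_l\,\cdot\,;p,\cdot]\|_F^2.$$
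Let $Q_m$ be its spectral projector for the eigenvalues above $2J$, and set $P_{m+1}=P_m-Q_m$.
3. With independent standard Gaussian vectors $\xi_t$, form the $M\times M$ matrix
$$S=\frac1{\sqrt{n_1}}\sum_tH_t[\Pi_l\,\cdot\,;P_{m+1}\,\cdot\,,P_{m+1}\xi_t]. \tag{12}$$
Add its right singular vectors, with both signs, to a list of filters. Repeat this draw $M^C$ times.

After the inner loop, set $\Pi_{l+1}=I-P_J$.

The range of $\Gamma$ lies in that of $P_m$. Hence all the $P_m$ and $\Pi_l$ are projectors, and the $Q_m$ of one round are mutually orthogonal.

### 3.3. Reaching the hyperplane

*Step 3.* For each listed filter $w$, draw $M^C$ perturbations $w'=w+M^{-1/2}\xi$, with $\xi$ standard Gaussian. Let $\tau$ run over a grid of mesh $M^{-C}$ in $\{\tau\in\mathbb F:|\tau|\le C\}$. For each $w'$ and $\tau$, compute

$$\hat p=\hat E[xe^{\tau w'^Tx}].$$

Let $b$ be the unit vector along $\mathrm{Re}(\hat p/w'^T\hat p)$, and let $\zeta$ be the point of $Z$ nearest to $\tau\,w'^Tb$. Record the pair $(b,\zeta)$.

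### 3.4. The final estimate

Choose a constant $r_0>0$ such that, for all unit $b$ and $\zeta\in Z$, the vector $\zeta'b$ is admissible when $|\zeta'-\zeta|\le3r_0$, and

$$|\psi_b'(\zeta')-\psi_b'(\zeta)|\le\rho/8\quad\text{when }|\zeta'-\zeta|\le r_0. \tag{13}$$

*Step 4.* Given a pair $(b,\zeta)$, let $\hat\zeta$ minimize $|\hat\psi_b|$ over a grid of mesh $n^{-1/2}$ in the complex disc of centre $\zeta$ and radius $r_0$. Output

$$\hat a=\mathrm{Re}\,\frac{\hat E[x\,e^{\hat\zeta b^Tx}]}{\hat E[(b^Tx)\,e^{\hat\zeta b^Tx}]}. \tag{14}$$

## 4. Convergence properties

**Theorem 2.** *Fix $\mathbb F,R,\rho$ and the tail bounds. There is a constant $C$ such that, for $n\ge M^C$, Steps 1 to 4 use at most $M^Cn^2$ operations and return at most $M^C$ vectors. For every representation (2) that satisfies (H1) and (H2), with probability at least $0.9$ one of these vectors satisfies*

$$\sin^2\angle(\hat a,a)\le CM/n.$$

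**Proof.** The counts follow from the description, since $D$ and $J$ are constants and the last grid has $O(n)$ points. Below, "with high probability" means that the failure probability can be made smaller than any prescribed negative power of $M$ by enlarging the exponents in the algorithm.

*(a) Preconditioning.* By Chebyshev's inequality, with high probability Step 1 differs from exact whitening by an orthogonal map and by a matrix within $M^{-C}$ of the identity. By (3) and Lipschitz continuity, the hypotheses persist with $\lambda/2$, $\rho/2$ and an arbitrarily small constant enlargement of $R$. We keep the same letters for the new constants, and the later steps use these values. We also have $E[xx^T]\preceq2I$, and sines of angles change by a bounded factor.

*(b) One round is informative.* By Theorem 1 and Appendix B, with high probability every regression in Step 2 satisfies

$$\frac1{n_1}\sum_t\|H_t[v;\cdot,\cdot]\|_F^2\le1\quad\text{for all unit }v. \tag{15}$$

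On the same event, whenever the conditions for (7) hold,

$$\frac1{n_1}\sum_tH_t[v;a,a]^2\ge c_1^2/4. \tag{16}$$

Summing (15) over an orthonormal basis of the range of $\Pi_l$ gives $\operatorname{tr}\Gamma\le\operatorname{rank}\Pi_l$. Hence $\operatorname{rank}Q_m\le\operatorname{rank}\Pi_l/(2J)$, and

$$\operatorname{rank}\Pi_{l+1}\le\tfrac12\operatorname{rank}\Pi_l.$$

The first of these projectors is $I$ and the last is zero. Thus some $l$ satisfies

$$|\Pi_la|\ge\epsilon_0>|\Pi_{l+1}a|.$$

The ranges need not be nested, and no error accumulates between rounds.

Fix this $l$ and put $v=\Pi_la/|\Pi_la|$. Then $v^Ta\ge\epsilon_0$, and $|a-P_ma|\le|\Pi_{l+1}a|<\epsilon_0$ for all $m$. So (16) holds throughout this round. By orthogonality, some $m$ has $|Q_ma|\le J^{-1/2}$. Put $p=P_{m+1}a$ and $\mu_t=H_t[v;p,p]$. Since

$$\|(P_ma)(P_ma)^T-pp^T\|_F\le2J^{-1/2}\le c_1/4,$$

(15) and (16) show that the vector $\mu=(\mu_t)$ satisfies

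$$|\mu|/\sqrt{n_1}\ge c_2:=c_1/4. \tag{17}$$

*(c) A singular vector is correlated with $a$.* Write (12) as $S=\sum_\alpha\xi_\alpha S_\alpha$, where the $\xi_\alpha$ are independent standard Gaussian scalars. By (15) and the definition of $P_{m+1}$,

$$\Big\|\sum_\alpha S_\alpha S_\alpha^T\Big\|\le1,\qquad\Big\|\sum_\alpha S_\alpha^TS_\alpha\Big\|\le2J.$$

When both norms are at most $V$, the inequality for Gaussian matrix series [15] states that $\Pr(\|S\|\ge t)\le2Me^{-t^2/2V}$.

Let $\omega$ be the coordinate of the Gaussian vector $(\xi_t)_t$ along the unit vector $(\mu_tp)_t/(|\mu||p|)$. Then $S=\omega S^0+S^\perp$, with $S^\perp$ independent of $\omega$. By (17) and the Cauchy–Schwarz inequality,

$$v^TS^0p\ge c_2,\qquad\|S^0\|_F^2\le p^T\Gamma p/|p|^2\le2J.$$

Since $\|S^\perp\|\le\|S\|+|\omega|\sqrt{2J}$, we have $\|S^\perp\|\le C\sqrt{\log M}$ with probability at least $1/2$. Independently, $\omega$ exceeds any fixed multiple of $\sqrt{\log M}$ with probability at least $M^{-C}$. So, with high probability, one of the draws satisfies

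$$\|S/\omega-S^0\|\le c_2/4.$$

Let $d_k$ and $w_k$ be the singular values and right singular vectors of this $S/\omega$. Then $d_k\le\sqrt{2J/k}+c_2/4$. Thus all $d_k$ are bounded, and only boundedly many exceed $c_2/2$. On the other hand,

$$\sum_kd_k^2(w_k^Tp)^2=|Sp/\omega|^2\ge9c_2^2/16.$$

The terms with $d_k\le c_2/2$ contribute at most $c_2^2/4$. Hence some $k$ with $d_k>0$ has $|w_k^Tp|\ge c_3$, for a constant $c_3>0$. This $w_k$ lies in the range of $P_{m+1}$, so $w_k^Tp=w_k^Ta$. The list therefore contains a unit filter $w$ with $a^Tw\ge c_3$.

*(d) A recorded pair is close to $(a,z)$.* Write a perturbation of this filter as $w'=\theta a+w_\perp$, with $w_\perp\perp a$. The variables $\theta$ and $w_\perp$ are independent, and $|w_\perp|\le3$ with probability at least $3/4$. Condition on such a value, and put

$$\Phi(t)=\phi_r\big(z(a+tw_\perp)\big).$$

This function is bounded and holomorphic in a fixed neighbourhood of $[0,1/c_3]$. By (3), $|\Phi(0)|\ge c$.

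The density of $\theta$ is at least $c\sqrt M$ on $[a^Tw,\,a^Tw+M^{-1/2}]\subset[c_3,2]$. So the density of $1/\theta$ is at least $c\sqrt M$ on a subinterval of $[0,1/c_3]$ of length $M^{-1/2}/4$. By Lemma A(ii), with probability at least $c$ we have $\theta\in[c_3,2]$ and $|\Phi(1/\theta)|\ge M^{-C}$. With high probability one of the perturbations has these properties. For it, (4) gives

$$p_{w'}(z/\theta)=\gamma a,\qquad|\gamma|\ge M^{-C}.$$

The function $p_{w'}$ is Lipschitz, and its sample mean from $n_2$ observations has mean square error at most $CM/n_2$. Given any constant $C'$, a fine enough grid and a large enough block therefore produce, with high probability, a pair with

$$|b-a|+|\zeta-z|\le M^{-C'}. \tag{18}$$

*(e) The final estimate.* For large $C'$, this pair satisfies $|z/(a^Tb)-\zeta|\le r_0$ and $|\psi_b'(\zeta)|\ge\rho/4$. Lemma C and Markov's inequality complete the proof. ∎

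## 5. Separating all the sources

We return to (1), in whitened coordinates and with unit columns. The next condition says that the generating function of the noise is not uniformly small on any of the hyperplanes that we search.

**(H3)** For every real unit $b$ and every $\zeta\in Z$, there is a real $w$ with $b^Tw=1$, $|w|\le2$ and $|\phi_e(\zeta w)|\ge\rho$.

The function $\phi_e$ is allowed to have zeros. Before Step 4, we now test each recorded pair on fresh data. We accept it if

$$|\hat\psi_b'(\zeta)|\ge\rho/2,\qquad\Big\|\hat E\big[e^{\zeta b^Tx}\,((I-bb^T)x)^{\otimes q}\big]\Big\|_F\le\delta\quad(0\le q\le k). \tag{19}$$

The constants $k$ and $\delta$ are chosen below. We group the accepted pairs by the direction of $b$, and apply Step 4 to one pair from each group.

**Theorem 3.** *Suppose that (1) satisfies (H1) and (H3), that every source satisfies (H2), and that $\sin\angle(a_i,a_{i'})\ge\rho$ for $i\ne i'$. For $n\ge M^C$, the algorithm uses at most $M^Cn^2$ operations. With probability at least $0.9$ it returns exactly $N$ vectors, which after reordering satisfy*

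$$\sum_{i=1}^N\sin^2\angle(\hat a_i,a_i)\le CNM/n.$$

*The number $N$ need not be known, and it may exceed $M$. The hypotheses force $N\le CM$.*

**Proof.** Condition (H3) and the separation of the columns persist after Step 1, by the continuity argument in part (a) above. For the zero $z_i$ of source $i$,

$$1=|E[e^{z_is_i}-1]|\le C\|s_i\|_2.$$

Since $\sum_iE[s_i^2]a_ia_i^T\preceq2I$, it follows that

$$\sum_ia_ia_i^T\preceq CI,\qquad N\le CM. \tag{20}$$

Take $\epsilon=\min(1/10,\rho/10,r_0/2)$, and let $k,\delta$ be given by Lemma D. By Chebyshev's inequality, with high probability all the sample means in (19) are within $\min(\delta/2,\rho/4)$ of their expectations, for every recorded pair.

At $(a_i,z_i)$ the expectations of the tensors in (19) vanish. Indeed, $(I-a_ia_i^T)x$ does not involve $s_i$, so $E[e^{z_is_i}]$ factors out. Their entries are Lipschitz in $(b,\zeta)$. By (18), (20) and a union bound, with high probability every source has an accepted pair close to it.

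Conversely, Lemma D applies to every accepted pair. It gives an index $i$ and a zero $z'$ of $\phi_{s_i}$ with

$$\sin\angle(b,a_i)\le\epsilon,\qquad|z'/(a_i^Tb)-\zeta|\le2\epsilon\le r_0.$$

The sine of the angle is a metric on lines. Hence the relation $\sin\angle(b,b')\le2\epsilon$ divides the accepted pairs into exactly $N$ groups, one for each source. Every accepted pair also has $|\psi_b'(\zeta)|\ge\rho/4$, so Lemma C applies to each representative. Sum the $N$ bounds and use Markov's inequality. ∎

## 6. Examples and limitations

### 6.1. Binary sources above 0 dB

In the following case, only the power and the tails of the noise are restricted.

**Corollary.** *Let $A$ be square and invertible, and let the sources be equiprobable on $\{-1,1\}$. Suppose that (H1) holds for one $\lambda>0$, and that $E[ee^T]\preceq\nu^2AA^T$ for a fixed $\nu<1$. Then the conclusion of Theorem 3 holds, with $C$ depending only on $\nu,\lambda,K$.*

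**Proof.** After whitening, the squared singular values of $A$ lie in $[1/(1+\nu^2),1]$, and $E[ee^T]\preceq\nu^2I/(1+\nu^2)$. Let $\omega_i$ be the norm of column $i$. The rescaled source $\omega_is_i$ has the zero $\mathrm j\pi/(2\omega_i)$, of modulus at most $R=\frac\pi2\sqrt{1+\nu^2}$. The residual at its output has variance $1-\omega_i^2\le\nu^2/(1+\nu^2)$.

The Mandelstam–Tamm inequality [12] states that $|E[e^{\mathrm j\xi}]|\ge\cos d$ if $\xi$ has standard deviation $d\le\pi/2$. It gives (H2), and also (H3) with $w=b$, for $\mathbb F=\mathrm j\mathbb R$ and $\rho=\cos(\pi\nu/2)/\sqrt2$. The singular value bounds give $\sin\angle(a_i,a_{i'})\ge1/\sqrt2$. ∎

At $\nu=1$ no method can succeed for all such noise. If $e=AOs'$, with $O$ orthogonal and $s'$ an independent copy of $s$, then $A$ and $AO$ play the same role. Polynomial time is thus attained at every fixed margin above the level where identification fails.

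### 6.2. Strong noise

Suppose that $e$ is infinitely divisible, or is zero-mean Gaussian with an arbitrary random covariance. In whitened coordinates, for real $t$ and unit $b$,

$$|\phi_e(\mathrm jtb)|\ge e^{-t^2/2}.$$

This follows from the Lévy–Khintchine formula in the first case and from Jensen's inequality in the second. So (H3) holds on the imaginary axis for every $R$, with $\rho=e^{-R^2/2}$. By (3), a single binary source in such noise satisfies (H2) at every fixed signal-to-noise ratio. With several sources, (H2) also restricts their leakage into each output. Condition (H1) is still needed.

### 6.3. Cumulants of bounded order do not suffice

Take binary sources, $A=I$, and noise uniform on a small ball. Fix an order $q$, and let $A'$ be close to $A$. Prescribe the cumulants of a new noise $e'$ up to order $q$ by

$$\mathrm{Cum}(e')=\mathrm{Cum}(e)+\mathrm{Cum}(As)-\mathrm{Cum}(A's).$$

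As $A'\to A$, the corresponding moments tend to those of $e$. They can be realized by multiplying the uniform density by a polynomial of degree at most $q$, because the Gram matrix of the monomials is invertible. This polynomial tends to $1$, so the new density is eventually positive.

Both models satisfy the Corollary and have the same cumulants up to order $q$, although their mixing directions can differ. These cumulants therefore do not determine the directions.

### 6.4. What is not proved

The exponent $C$ is not explicit, and we report no simulations. Some dependence of $C$ on the source is to be expected. For suitable sources that match many Gaussian moments, statistical query algorithms need an exponent that grows with the number of matched moments [4]. We do not treat heavy tails, sources without a simple zero, or a residual that shares every simple zero of the source. We do not claim that these restrictions are necessary.

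## 7. Conclusions

Consistent blind separation in polynomial time does not require Gaussian noise. For light-tailed observations, a source can be listed at the parametric rate once one bounded zero of its generating function remains quantitatively simple at its optimal linear output. All sources can be identified if, in addition, their directions are separated and the noise satisfies (H3). The zero plays two roles: it forces a polynomial denoiser to bend along the source, which solves the global search, and it gives an estimating equation in which the noise cannot change the mixing direction.

## Appendix A. A lower bound for holomorphic functions

We use the following standard fact.

**Lemma A.** *Let $\mathcal K\subset\mathbb C$ be compact and convex, and let $d,B,\gamma>0$. There are $k\ge1$ and $c>0$, depending only on these data, with the following properties. Suppose that $\Phi$ is holomorphic and bounded by $B$ on the $d$-neighbourhood of $\mathcal K$, and that $\max_{\mathcal K}|\Phi|\ge\gamma$.*

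*(i) There is a set $\mathcal Z$ of at most $k$ zeros of $\Phi$ such that $|\Phi(t)|\ge c\min(1,\operatorname{dist}(t,\mathcal Z))^k$ on $\mathcal K$.*

*(ii) On any real interval in $\mathcal K$ of length $\ell\le1$, we have $|\Phi|\ge c\ell^k$ on at least half of the interval.*

*(iii) If $\mathcal K=[0,1]$, then $\max_{q\le k}|\Phi^{(q)}(0)|\ge c$.*

**Proof.** By Montel's theorem these functions form a compact family, and none is identically zero. For a member $\Phi_0$, choose a smaller neighbourhood $\Omega$ of $\mathcal K$ whose boundary contains no zero of $\Phi_0$. All nearby members are uniformly bounded below on that boundary and have the same number of zeros in $\Omega$. Divide each of them by the monic polynomial with those zeros, and apply the minimum principle. A finite cover of the family gives (i).

For (ii), remove the points within $\ell/(4k)$ of $\mathcal Z$ and decrease $c$. For (iii), the remainder of the Taylor polynomial of degree $k$ is at most $C\ell^{k+1}$ on $[0,\ell]$. For a small constant $\ell$, this is less than half the bound in (ii). The Taylor coefficients therefore cannot all be small. ∎

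## Appendix B. Sampling errors in Step 2

Condition on the earlier stages, and use orthonormal coordinates in the range of $P$. There are at most $M^C$ monomials of degree at most $D$. By (H1), their moments of any fixed order at $P\tilde x$ are bounded.

We claim that their Gram matrix has least eigenvalue at least $M^{-C}$. The event $|x|\le2\sqrt M$ has probability at least $1/2$. Given such an $x$, the conditional mean square of a polynomial in $P\tilde x$ is the squared norm of its coefficients in an orthonormal Hermite basis centred at $Px$. Each element of this basis has monomial coefficients at most $M^C$. This proves the claim.

By Chebyshev's inequality, polynomially many samples estimate all entries of the normal equations to any prescribed inverse polynomial accuracy. With high probability the fitted $F$ is therefore $\eta$-accurate, and its coefficients are at most $M^C$.

Given $F$, the polynomial $\tilde F$ can be computed exactly. The entries of $H$ have fourth moments at most $M^C$. For polynomial $n_1$, with high probability every entry of $n_1^{-1}\sum_tH_t\otimes H_t$ is within $c_1^2M^{-3}/2$ of its expectation. On this event, (6) and (7) imply (15) and (16) simultaneously for all the vectors concerned. A union bound covers the $O(\log M)$ regressions.

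## Appendix C. Accuracy of the final estimate

**Lemma C.** *Assume (2) and (H1), and let $(b,\zeta)$ be a fixed pair with $|b|=1$ and $\zeta\in Z$. Suppose that $|\psi_b'(\zeta)|\ge\rho/4$, and that $\phi_s$ has a zero $z'$ for which $\zeta_*=z'/(a^Tb)$ satisfies $|\zeta_*-\zeta|\le r_0$. Then (14) satisfies $E\sin^2\angle(\hat a,a)\le CM/n$, where a discarded estimate counts as error $1$.*

**Proof.** By (13), $|\psi_b(\zeta')|\ge(\rho/8)|\zeta'-\zeta_*|$ on the search disc, and $|\psi_b'(\zeta_*)|\ge\rho/8$.

Let $\epsilon_1$ and $\epsilon_2$ be the suprema of $|\hat\psi_b-\psi_b|$ and $|\hat p_b-p_b|$ on this disc. Cauchy's formula on the circle of radius $2r_0$ bounds each supremum by twice the mean error on that circle. Thus

$$E\epsilon_1^2\le C/n,\qquad E\epsilon_2^2\le CM/n.$$

Comparing $\hat\zeta$ with the grid point nearest to $\zeta_*$ gives $|\hat\zeta-\zeta_*|\le C(\epsilon_1+n^{-1/2})$. Hence $\epsilon_3=|\hat p_b(\hat\zeta)-p_b(\zeta_*)|$ satisfies $E\epsilon_3^2\le CM/n$.

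By (4), applied to the zero $z'$, the bounded vector $p_b(\zeta_*)$ is a multiple of $a$. Also $b^Tp_b(\zeta_*)=\psi_b'(\zeta_*)$. If $\epsilon_3\le\rho/16$, it follows that $|\hat a-a/(a^Tb)|\le C\epsilon_3$, and so $\sin\angle(\hat a,a)\le C\epsilon_3$. Otherwise the same bound holds because the error is at most $1$. ∎

## Appendix D. Accepted pairs belong to sources

**Lemma D.** *Under the hypotheses of Theorem 3, for every $\epsilon\in(0,1)$ there are constants $k$ and $\delta>0$ with the following property. Suppose that $|b|=1$, $\zeta\in Z$, and*

$$\big\|E[e^{\zeta b^Tx}((I-bb^T)x)^{\otimes q}]\big\|_F\le2\delta\qquad(0\le q\le k).$$

*Then there are an index $i$ and a zero $z'$ of $\phi_{s_i}$ with $\sin\angle(b,a_i)\le\epsilon$ and $|z'-\zeta a_i^Tb|\le\epsilon$.*

**Proof.** Constants in this proof may also depend on $\epsilon$. Suppose that no such $i$ and $z'$ exist. We first find a real $w_1$ with

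$$b^Tw_1=1,\qquad|w_1|\le3,\qquad|\phi_x(\zeta w_1)|\ge c. \tag{D.1}$$

Take $w$ from (H3). We look for $w_1=w+td$, with $d\perp b$, $|d|\le1$ and $0\le t\le t_0\le1$. For a small constant $t_0$, we have $|\phi_e(\zeta w_1)|\ge\rho/2$. It remains to bound the source factors $\phi_{s_i}(\zeta a_i^Tw_1)$ from below.

The sources have zero mean, so there is a constant $\tau_0$ with $|\phi_{s_i}(\tau)|\ge e^{-C|\tau|^2}$ for $|\tau|\le2\tau_0$. Decrease $t_0$ so that $Rt_0\le\tau_0$, and let

$$\mathcal I=\{i:|\zeta a_i^Tw|>\tau_0\}.$$

By (20), $\mathcal I$ has bounded size, and the product of the factors outside $\mathcal I$ has modulus at least $c$.

For $i\in\mathcal I$, apply Lemma A(i) to $\phi_{s_i}$ on $\{\tau\in\mathbb F:|\tau|\le3R\}$. It suffices to keep $\zeta a_i^Tw_1$ at distance at least $c$ from a set $\mathcal Z_i$ of boundedly many zeros. Put $\epsilon'=\epsilon/(6R+1)$. There are two kinds of indices.

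If $\sin\angle(b,a_i)\le\epsilon'$, then $|\zeta a_i^T(w_1-b)|\le3R\epsilon'\le\epsilon/2$. By our supposition, the distance to $\mathcal Z_i$ is then at least $\epsilon/2$, for every choice of $t$ and $d$.

The remaining vectors $a_i$, $i\in\mathcal I$, have projections on $b^\perp$ of norm greater than $\epsilon'$. If there are none, take $d=0$. Otherwise these projections span a space of bounded dimension. With positive probability, a random unit vector $d$ in that space has $|a_i^Td|\ge c$ for all of them; fix such a $d$. Since $\mathcal I$ is non-empty, $|\zeta|\ge\tau_0/2$. Each point $\zeta a_i^Tw_1$ thus moves along a line at speed at least $c$ as $t$ varies. Some $t\in[0,t_0]$ keeps all these points at distance at least $c$ from their sets $\mathcal Z_i$. This proves (D.1).

Now apply Lemma A(iii) to

$$\Phi(t)=\phi_x\big(\zeta(b+t(w_1-b))\big).$$

By (D.1), it gives constants $k$ and $c$, independent of $\delta$, with $\max_{q\le k}|\Phi^{(q)}(0)|\ge c$. But $w_1-b$ is orthogonal to $b$ and has norm at most $3$, so the hypothesis gives $|\Phi^{(q)}(0)|\le2\delta(3R)^q$. For small $\delta$ this is a contradiction. ∎

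## References

[1] S. Arora, R. Ge, A. Moitra, S. Sachdeva, Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders, Algorithmica 72 (2015) 215–236.

[2] A. Auddy, M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

[3] S. Cruces, L. Castedo, A. Cichocki, Robust blind source separation algorithms using cumulants, Neurocomputing 49 (2002) 87–118.

[4] I. Diakonikolas, D.M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, Proceedings of FOCS, 2017.

[5] P. Forré, Foundations of independent component analysis, arXiv:2608.13229.

[6] É. Gassiat, S. Le Corff, L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, arXiv:2006.14226.

[7] N. Goyal, S. Vempala, Y. Xiao, Fourier PCA and robust tensor decomposition, Proceedings of STOC, 2014.

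[8] H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, É. Gassiat, A. Hyvärinen, Disentangling identifiable features from noisy data with structured nonlinear ICA, arXiv:2106.09620.

[9] P.K. Kothari, D. Steurer, Outlier-robust moment-estimation via sum-of-squares, arXiv:1711.11581.

[10] D.S. Lubinsky, A survey of weighted polynomial approximation with exponential weights, Surv. Approx. Theory 3 (2007) 1–105.

[11] T. Ma, J. Shi, D. Steurer, Polynomial-time tensor decompositions with sum-of-squares, arXiv:1610.01980.

[12] L. Mandelstam, I. Tamm, The uncertainty relation between energy and time in non-relativistic quantum mechanics, J. Phys. USSR 9 (1945) 249–254.

[13] T. Schramm, D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, Proceedings of COLT, 2017.

[14] F.J. Theis, A new concept for separability problems in blind source separation, Neural Comput. 16 (2004) 1827–1850.

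[15] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434.

[16] R. Vidal, Y. Ma, S. Sastry, Generalized principal component analysis (GPCA), IEEE Trans. Pattern Anal. Mach. Intell. 27 (2005) 1945–1959.

[17] P. Vincent, A connection between score matching and denoising autoencoders, Neural Comput. 23 (2011) 1661–1674.

[18] J. Voss, M. Belkin, L. Rademacher, A pseudo-Euclidean iteration for optimal recovery in noisy ICA, arXiv:1502.04148.

[19] A. Yeredor, Blind source separation via the second characteristic function, Signal Process. 80 (2000) 897–902.
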